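# Short Proofs of the DYNAMITE Error Bound for Federated Learning with Heterogeneous Mini-Batch Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DYNAMITE method of Liu et al. selects batch sizes and aggregation frequency for federated learning by minimizing a bound on the training error. We prove this bound, exactly as stated, in a few lines. The proof is short because the bound's hypothesis of $\rho$-quadratic continuity forces the loss to be constant. We therefore give a second short proof that does not rely on this fact. It uses one scalar recursion and one descent inequality. For uniformly sampled batches, it gives the same formula without the continuity hypothesis, provided that $\rho=1/(2\eta)$, where $\eta$ is the learning rate, and that gradient divergence is measured on mini-batches. Two examples show that neither proviso can be dropped.

**Index Terms:** Federated learning, batch size, local updates, Polyak–Łojasiewicz condition.

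## 1 Introduction

In federated learning (FL), clients take stochastic gradient steps on their own data, and a server periodically averages their models [2]. Larger batches reduce gradient noise but cost more to compute. Less frequent averaging saves communication but lets the models drift apart. Liu et al. [1] balance these effects using an error bound in the batch sizes $s_i$ and the number $\tau$ of local updates per round [1, Theorem 1].

Their proof, the only one we know, compares FL with a centralized trajectory through four lemmas. These bound the drift of each client, the drift of the averaged model, the second moment of the gradient, and the progress of one centralized step. A continuity hypothesis then transfers that progress to the averaged model. We ask: *how much of this argument is needed?* Our **technical contributions** are the following.

1) *An immediate proof of the bound as stated (Theorem 1, Appendix A).* The continuity hypothesis makes the gradient vanish everywhere, so the training error is zero. This proves the theorem at full strength. It also shows that the theorem, as stated, covers no nonconstant loss.

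2) *A short proof that covers nonconstant losses (Theorem 2, Appendix B).* A single recursion controls both drifts. A single descent inequality covers both the centralized steps and the transfer to the averaged model. The argument recovers every constant in [1]. Under uniform sampling it needs no continuity hypothesis.

3) *Limits on removing the hypothesis (Proposition 1, Appendix C).* For nonconstant losses, $\rho$ must in general be of order at least $1/\eta$. A divergence bound on full gradients alone is not sufficient for any $\rho$.

## 2 Related Work

**Comparison with a centralized trajectory** is due, in the form used here, to Wang et al. [3]. They introduced the function $h$ below and proved that it bounds the drift of full-gradient FL. Liu et al. [1] adapted the comparison to mini-batches. We keep their trajectory and rearrange the drift argument as one discrete Grönwall inequality. Other analyses follow the averaged iterate directly [6], including under the Polyak–Łojasiewicz (PL) condition [7]. Our aim is the particular bound of [1], and we claim no improvement on the rates in that literature.

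**Descent inequalities** under the PL condition and moment bounds are standard [4], [5]. Completing the square to accommodate an inexact gradient is also standard; see Ajalloeian and Stich [8]. We apply this device to the last step of each round, treating the entire accumulated drift as the error of that step. This is what removes the continuity hypothesis.

**Degenerate hypotheses and lower bounds** also have precedents. That a function with Hölder exponent two is constant is a textbook exercise [9, Ch. 5, Exercise 1], although we have not seen it applied to [1]. In a similar spirit, Nguyen et al. [10] observed that bounded gradients conflict with strong convexity. Our first example is a variant of the client-drift construction of Karimireddy et al. [11]. Our second is a two-step version of the piecewise quadratic example of Woodworth et al. [12] and Glasgow et al. [13].

## 3 Preliminaries and Problem Formulation

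### 3.1 Federated learning

Client $i\in\{1,\dots,N\}$ holds a dataset $\mathcal D_i$ of $D_i$ samples, each with a loss function on $\mathbb R^d$. Let $F_i$ be the average of these losses, and put

$$
D=\sum_i D_i,\qquad \alpha_i=\frac{D_i}{D},\qquad F=\sum_i\alpha_iF_i,\qquad F^*=\inf F .
$$

Norms are Euclidean. For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $\mathbb V[X]=\mathbb E\|X-\mathbb EX\|^2$.

### 3.2 Batch sizes and aggregation frequency

At each step, client $i$ draws a batch $\mathcal S_i$ of size $s_i\le D_i$, independently of other clients and steps. A batch is either $s_i$ independent draws from a fixed distribution on $\mathcal D_i$ or a uniformly random subset. We call the sampling *uniform* if every draw is uniformly distributed.

Let $F_{i,\mathcal S_i}$ be the average loss on the batch, and define

$$
g_i=\nabla F_{i,\mathcal S_i},\qquad g=\sum_i\alpha_i g_i,\qquad m(x)=\mathbb E[g(x)].
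$$

Uniform sampling gives $m=\nabla F$.

In each round, every client starts from the global model and makes $\tau\ge1$ updates $w_i\leftarrow w_i-\eta g_i(w_i)$. The new global model is $\sum_i\alpha_iw_i$. We write $w(k\tau)$ for the global model after $k$ rounds and

$$
G_k=\mathbb E[F(w(k\tau))]-F^*
$$

for its training error.

## 4 Training Error Bound Analysis

The following assumptions are those of [1]. Each is imposed for all $x,y\in\mathbb R^d$, all clients, and all batches.

**Assumption 1** ($\rho$-quadratic continuity). For some $\rho>0$,
$$|F_{i,\mathcal S_i}(x)-F_{i,\mathcal S_i}(y)|\le\rho\|x-y\|^2 .$$

**Assumption 2** ($\beta$-smoothness). For some $\beta>0$,
$$\|g_i(x)-g_i(y)\|\le\beta\|x-y\| .$$

Both properties pass to $F_i$ and $F$, which are convex combinations of batch losses.

**Assumption 3** (PL condition). For some $c$ with $0<c\le\beta$ and $c\le2\rho$,
$$\|\nabla F(x)\|^2\ge2c\,(F(x)-F^*).$$

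**Assumption 4** (Moment limits). For some $\mu_G\ge\mu>0$,
$$\langle\nabla F(x),m(x)\rangle\ge\mu\|\nabla F(x)\|^2,\qquad \|m(x)\|\le\mu_G\|\nabla F(x)\| .$$
The gradient of one sample drawn by client $i$ has variance at most $M_i$, where $M_i>0$.

**Assumption 5** (Gradient divergence). For some $\delta_i>0$,
$$\|\nabla F_i(x)-\nabla F(x)\|\le\delta_i .$$

Set

$$
q=1-\eta c\mu,\qquad \delta=\sum_i\alpha_i\delta_i,\qquad \sigma^2=\sum_i\frac{\alpha_i^2M_i}{s_i},\qquad h(t)=\frac{\delta}{\beta}\big((1+\eta\beta)^t-1\big)-\eta\delta t .
$$

A quotient $(1-q^n)/(1-q)$ always means $1+q+\dots+q^{n-1}$. For $0\le\eta\le\mu/(\beta\mu_G^2)$ we have $0\le q\le1$, because $\eta c\mu\le c\mu^2/(\beta\mu_G^2)\le1$.

**Theorem 1** (Error bound of Liu et al. [1]). *Let Assumptions 1–5 hold, with $F^*\ge0$ and $0\le\eta\le\mu/(\beta\mu_G^2)$. Then after $K$ rounds,*

$$
G_K\le q^{K\tau}G_0+\frac{1-q^K}{1-q}\left(\frac{\beta\eta^2(1-q^\tau)}{2D^2(1-q)}\sum_i\frac{M_iD_i^2}{s_i}+\rho\,h(\tau)^2\right).\tag{1}
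$$

Appendix A gives the proof, which consists of observing that $F$ is constant.

To reach nonconstant losses, we also need to adjust Assumption 5. It concerns full gradients, but the drift argument in [1, Appendix A] applies it to batch gradients, in the form $\|g_i(x)-g(x)\|\le\delta_i$. We need only the following weaker, mean-square version of that inequality.

**Assumption 5′** (Batch gradient divergence). For all $x$ and $i$,
$$\|g_i(x)-g(x)\|_{L^2}\le\delta_i .$$

**Theorem 2** (The same bound, without using constancy). *Let Assumptions 2–4 and 5′ hold, with $0<\eta\le\mu/(\beta\mu_G^2)$. Then (1) holds in each of the following cases:*

*(a) Assumption 1 holds;*

*(b) the sampling is uniform and $\rho=1/(2\eta)$.*

The proof is in Appendix B. It uses neither $F^*\ge0$ nor $c\le2\rho$. Case (a) covers the hypotheses in the form in which [1] uses them. Case (b) dispenses with Assumption 1 and applies, for example, to strongly convex $F$.

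**Intuition of Theorem 2.** Assumption 1 is used to convert a displacement $e$ into a loss increase of at most $\rho\|e\|^2$. Smoothness cannot do this for $F$ itself, because a linear term remains. It can do so for the quadratic upper bound on $F$ that a gradient step minimizes, since that quadratic has no linear term at its minimizer. Its curvature is $1/\eta$, which gives $\rho=1/(2\eta)$.

**Implication for batch size selection.** Suppose the sampling is uniform and Assumption 5 holds. Then $g_i(x)-g(x)$ has a mean of norm at most $\delta_i$ and, by independence, variance at most $M_i/s_i+\sigma^2$. Hence Assumption 5′ holds with $\delta_i$ replaced by

$$
\big(\delta_i^2+M_i/s_i+\sigma^2\big)^{1/2}.
$$

Evaluating this expression with all batch sizes equal to one gives a constant that is valid for every choice of batch sizes. With that constant, the bound in Theorem 2(b) depends on the batch sizes only through $\sum_iM_iD_i^2/s_i$. This is the quantity minimized in [1], so that objective is justified for nonconstant losses too.

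**Proposition 1** (Both changes are needed). *Fix $0<\eta\le1/2$, $K=1$ and $\tau=2$. There are one-dimensional instances with uniform sampling, $\beta=2$ and $c=\mu=\mu_G=1$ that show the following.*

*(i) For every $\rho<1/(256\eta)$, (1) can fail although the inequalities on the losses in Assumptions 2–5 and 5′ hold.*

*(ii) For every $\rho>0$, (1) can fail although those in Assumptions 2–5 hold.*

Appendix C gives the instances.

## 5 Conclusion

The error bound of [1] is true as stated, for the elementary reason that its hypotheses admit only constant losses. Under uniform sampling, the same formula holds for smooth PL losses once $\rho=1/(2\eta)$ and divergence is measured on batches. One drift recursion and one descent inequality suffice to prove it, and the order of $\rho$ in $\eta$ cannot be improved.

## Appendix A: Proof of Theorem 1

Assumption 1 gives $|F(x+e)-F(x)|\le\rho\|e\|^2=o(\|e\|)$ at every $x$. Hence $\nabla F\equiv0$, so $F\equiv F^*$ and the left side of (1) is zero. Every term on the right side is nonnegative because $q\ge0$. ∎

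## Appendix B: Proof of Theorem 2

Fix the round that starts at $w(k\tau)$, and count steps $t=0,\dots,\tau$ from its beginning. Let $g_i^t$ and $g^t$ be the gradient maps of the batches drawn at step $t$, and put $\bar w_t=\sum_i\alpha_iw_i(t)$. Define the centralized trajectory, on the same batches, by

$$
v_0=w(k\tau),\qquad v_{t+1}=v_t-\eta g^t(v_t).
$$

**Drift.** Subtracting the updates gives

$$
v_t-w_i(t)=\eta\sum_{r<t}\big[g_i^r(w_i(r))-g_i^r(v_r)\big]+\eta\sum_{r<t}\big[g_i^r(v_r)-g^r(v_r)\big].
$$

Let $u_t=\eta\beta\sum_{r<t}\sum_i\alpha_i\|w_i(r)-v_r\|_{L^2}$. Assumption 2 bounds the first sum. Assumption 5′ bounds the second, since $v_r$ is independent of the batches at step $r$. The second sum also vanishes when averaged with weights $\alpha_i$. Taking norms before and after averaging therefore gives, respectively,

$$
\sum_i\alpha_i\|w_i(t)-v_t\|_{L^2}\le u_t+\eta\delta t,\qquad \|\bar w_t-v_t\|_{L^2}\le u_t .
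$$

The first inequality yields $u_{t+1}\le u_t+\eta\beta(u_t+\eta\delta t)$. The function $h$ satisfies this recursion with equality, and $h(0)=u_0=0$. Thus $u_t\le h(t)$, and

$$
\|\bar w_\tau-v_\tau\|_{L^2}\le h(\tau).\tag{2}
$$

**Descent.** We claim that for all $x,y$,

$$
F(y)\le F(x)-\frac{\eta\mu}{2}\|\nabla F(x)\|^2+\rho\,\|y-x+\eta m(x)\|^2 .\tag{3}
$$

In case (a), smoothness and Assumption 4 give

$$
F(x-\eta m(x))\le F(x)-\eta\Big(\mu-\frac{\beta\eta\mu_G^2}{2}\Big)\|\nabla F(x)\|^2\le F(x)-\frac{\eta\mu}{2}\|\nabla F(x)\|^2 .
$$

Applying Assumption 1 to the points $y$ and $x-\eta m(x)$ gives (3).

In case (b), $m=\nabla F$. If $F$ is constant, (3) is trivial. Otherwise Assumption 4 forces $\mu\le1\le\mu_G$, so $\beta\le1/\eta$. Then (3) follows by completing the square:

$$
\begin{aligned}
F(y)&\le F(x)+\langle\nabla F(x),y-x\rangle+\frac{1}{2\eta}\|y-x\|^2\\
&=F(x)-\frac\eta2\|\nabla F(x)\|^2+\frac1{2\eta}\|y-x+\eta\nabla F(x)\|^2 .
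\end{aligned}
$$

Now let $Y$ be either $v_{t+1}$ or $\bar w_{t+1}$, and let $\mathbb E_t$ denote expectation conditional on all batches before step $t$. Conditionally, $Y$ is a constant minus $\eta\sum_i\alpha_ig_i^t(z_i)$, with the points $z_i$ fixed. The gradients $g_i^t(z_i)$ are independent and have variances at most $M_i/s_i$. So $Y$ has conditional variance at most $\eta^2\sigma^2$, and smoothness gives

$$
\mathbb E_tF(Y)\le F(\mathbb E_tY)+\nu,\qquad \nu=\frac{\beta\eta^2\sigma^2}{2}.
$$

Apply (3) with $x=v_t$ and $y=\mathbb E_tY$, noting that $y-x+\eta m(x)=\mathbb E_t[Y-v_{t+1}]$. The PL condition and Jensen's inequality then give

$$
\mathbb EF(Y)-F^*\le q\,\big(\mathbb EF(v_t)-F^*\big)+\nu+\rho\,\|Y-v_{t+1}\|_{L^2}^2 .\tag{4}
$$

**Iteration.** Use (4) with $Y=v_{t+1}$ for $t<\tau-1$, where its last term is zero. For $t=\tau-1$, use it with $Y=\bar w_\tau$ and apply (2). This gives

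$$
G_{k+1}\le q^\tau G_k+\frac{1-q^\tau}{1-q}\,\nu+\rho\,h(\tau)^2 .
$$

Iterating over $K$ rounds and using $\sum_{k<K}q^{k\tau}\le\sum_{k<K}q^k$ proves (1). ∎

## Appendix C: Proof of Proposition 1

In both instances $F^*=0$, $q=1-\eta$ and $h(2)=\eta^2\beta\delta=2\eta^2\delta$.

**(i)** Let $\psi(x)=1+\max(-1,\min(x,1))$. Take two clients with one sample each and losses

$$
F_\pm(x)=\frac{x^2}{2}\pm\int_0^x\psi .
$$

Then $F(x)=x^2/2$. The required inequalities hold with $\beta=\delta_i=2$ and with any $M_i>0$, since there is no noise.

Start at $x_0=\eta/2$. After one step the local models are $qx_0\mp\eta\psi(x_0)$. Both lie in $[-1,1]$, where $\psi(x)=1+x$. Hence

$$
w(2)=q^2x_0+\eta^2\psi(x_0)\ge q^2x_0+\eta^2 .
$$

Using $1-q^2\le2\eta$ and $q\ge1/2$, we obtain

$$
G_1-q^2G_0\ge\frac{q^2}{2}\big(2x_0\eta^2-(1-q^2)x_0^2\big)\ge\frac{q^2\eta^3}{4}\ge\frac{\eta^3}{16}.
$$

Since $\rho h(2)^2=16\rho\eta^4$, inequality (1) fails for sufficiently small $M_i$ whenever $\rho<1/(256\eta)$.

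**(ii)** Let $F(x)=\frac12x^2+\frac12\max(x,0)^2$. Give each of $N$ clients two samples, with losses $F(x)+x$ and $F(x)-x$, and take $s_i=1$. Then $F_i=F$, so Assumption 5 holds with any $\delta_i>0$. Assumptions 2–4 hold with $\beta=2$ and $c=M_i=1$, which gives $\sigma^2=1/N$.

Start at $0$. After one step each local model is $\pm\eta$ with equal probability, so

$$
\mathbb E[w(2)]=-\eta\,\frac{F'(\eta)+F'(-\eta)}{2}=-\frac{\eta^2}{2}.
$$

Because $F(x)\ge x^2/2$, Jensen's inequality gives $G_1\ge\eta^4/8$. The right side of (1) is at most $2\eta^2/N+4\rho\eta^4\delta^2$. This is smaller than $\eta^4/8$ when $N>16/\eta^2$ and $\delta$ is sufficiently small. ∎
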